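# Exact conditional distributions of biased coin designs for sequentially monitored randomization tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** To monitor a clinical trial with conditional randomization tests, one needs the distribution of the treatment counts at a later time given the counts at an earlier time. Plamadeala and Rosenberger [*Ann. Statist.* **40** (2012) 30–44] found this distribution for Efron's biased coin design with two treatments, and left generalized biased coin designs as an open problem. We give one formula for a family of designs with any number of treatments, which includes the designs of Efron and Smith. We also prove that, for Wei's class with an arbitrary allocation function, there is no arithmetic formula of bounded depth and polynomial size. Our formula yields a sampling rule and the covariances needed for the information fraction. For Efron's design and its multi-treatment extension, we establish joint asymptotic normality of the conditional statistics at any fixed number of inspections, under a condition on successive differences of the scores.

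## 1. Introduction

When a clinical trial is inspected several times, the stopping boundaries must be calibrated from the joint null distribution of the interim statistics. In a randomization test that distribution comes from the allocation procedure alone, with the responses held fixed. A *conditional test* also holds fixed the numbers assigned to each treatment at every inspection. Its reference distribution therefore depends on the probability of passing from one vector of treatment counts to another.

Let $T_j\in\{1,\ldots,K\}$ be the treatment of subject $j$, and let $N(j)=(N_1(j),\ldots,N_K(j))$ be the counts after $j$ assignments. For $K=2$, put $D_j=N_1(j)-N_2(j)$. Efron's (1971) design $\mathrm{BCD}(p)$ assigns the lagging treatment with probability $p=1-q\ge1/2$ and uses a fair coin at ties. Wei's (1978) class is given by

$$
P(T_{j+1}=1\mid D_j)=\psi(D_j/j),\qquad \psi\text{ nonincreasing},\quad \psi(-t)=1-\psi(t).\tag{1.1}
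$$

Smith's (1984) design is the member of this class with assignment probability $N_2(j)^\rho/\{N_1(j)^\rho+N_2(j)^\rho\}$.

Markaryan and Rosenberger (2010) obtained the distribution of $N_1(n)$ under the $\mathrm{BCD}(p)$. Plamadeala and Rosenberger (2012, Theorem 2.2) obtained its distribution given $N_1(j)$, in nine cases, and based a monitoring procedure on it. Later exact work on this design includes Johnson (2021), on conditioning to final balance, and Li and Deng (2027), on the covariance spectrum. Plamadeala and Rosenberger asked for the conditional distribution under generalized biased coin designs. That name is used both for Smith's design and for all of (1.1), and the answer is different in the two cases.

In this paper we find the conditional distribution for a family of $K$-treatment designs indexed by an arbitrary positive sequence and a bias parameter. The nine cases for the $\mathrm{BCD}(p)$ become one expression, and Smith's design has a single finite sum. For the whole of (1.1), we show that no comparable formula exists.

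The derivation uses ideas from two other areas. When the bias parameter is zero, our designs are weighted urn schemes. That special case of our formula is, after reindexing, the urn formula of Kuba (2010), who built on Stadje (1998). When the bias parameter is positive, we show that the problem is equivalent to finding a resolvent for a labelled, spatially inhomogeneous semi-discrete delta Bose gas. We solve it by the Bethe ansatz. We use the coefficients of Yang (1967), nested contours as in Borodin, Corwin, Petrov and Sasamoto (2015), and site-dependent products as in Wang and Waugh (2016). Takeyama (2016) and Kuan (2018) treat related systems with several species. These tools are standard. What we add is the family of randomization procedures to which they apply, with a direct proof of the formula required.

Plamadeala and Rosenberger also note that joint asymptotic normality of the conditional statistics was available only for two inspections under the generalized biased coin design [Zhang and Rosenberger (2008)]. Under Efron's design, normality can fail even at one inspection [Smythe and Wei (1983), Hollander and Peña (1988)]. We give a sufficient condition for it that can be checked from the scores.

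Section 2 contains the exact distribution and the impossibility theorem. Section 3 applies the distribution to sequential monitoring. Section 4 treats information and the normal approximation, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Computation of conditional distributions

### 2.1. A family of biased coin designs

Fix $K\ge2$, positive numbers $\lambda_0,\lambda_1,\ldots$ and $\gamma\ge0$. When the current counts are $x=(x_1,\ldots,x_K)$, assign treatment $i$ with probability

$$
\frac{w_i(x)}{W(x)},\qquad w_i(x)=\lambda_{x_i}+\gamma\,\#\{h:x_h>x_i\},\qquad W(x)=\sum_{i=1}^Kw_i(x).\tag{2.1}
$$

Thus a treatment gains weight $\gamma$ for every treatment strictly ahead of it. If $\Gamma=\gamma K(K-1)/2$ and $\operatorname{tie}(x)$ is the number of pairs $i<h$ with $x_i=x_h$, then

$$
W(x)=\sum_i\lambda_{x_i}+\Gamma-\gamma\operatorname{tie}(x).\tag{2.2}
$$

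**Table 1.** *Two-treatment designs of the form (2.1)*

| Design | $\lambda_s$ | $\gamma$ |
|---|---|---|
| Complete randomization | $1$ | $0$ |
| $\mathrm{BCD}(p)$, $p<1$ | $q$ | $p-q$ |
| Urn design $\mathrm{UD}(\alpha,\beta)$, $\alpha>0$ | $(\alpha+\beta s)^{-1}$ | $0$ |
| Smith's design, $\rho>0$ | $s^{-\rho}$, $s\ge1$ | $0$ |

Smith's design always has $N(2)=(1,1)$. Our formulas apply from that state onward, and the value given to $\lambda_0$ is immaterial.

We call (2.1) with constant $\lambda_s=\lambda$ and $\gamma>0$ the *$K$-treatment Efron design*. Allocation probabilities linear in the rank of a treatment go back to Pocock and Simon (1975). The particular handling of ties in (2.1) gives the following factorization.

Write $|x|=\sum_i x_i$, let $e_i$ be the $i$th unit vector, and let $x_{(1)}\ge\cdots\ge x_{(K)}$ be the ordered counts. A *path* is a sequence of count vectors whose increments are unit vectors. Define

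$$
g(x)=\prod_{k=1}^K\ \prod_{s=0}^{x_{(k)}-1}\{\lambda_s+(k-1)\gamma\},\qquad
Z(x,y)=\sum_{\text{paths from }x\text{ to }y}\ \ \prod_{v\text{ on the path}}\frac1{W(v)},
$$

where the last product includes both endpoints.

**Lemma 2.1.** *Starting from $x$, a given path to $y$ has probability $W(y)\{g(y)/g(x)\}\prod_v W(v)^{-1}$.*

*Proof.* Adding $e_i$ to $v$ raises the $k$th ordered count by one, where $k=1+\#\{h:v_h>v_i\}$. Hence $g(v+e_i)/g(v)=w_i(v)$, and the numerators in (2.1) telescope. ∎

For the two-treatment Efron design this is the known weighting of paths by their returns to balance; see, for example, Li and Deng (2027).

### 2.2. Our formula: The conditional distribution for any number of treatments

For nonnegative integers $m,m'$, let

$$
f(m,m';z)=\frac{\prod_{s=0}^{m-1}(\lambda_s+z)}{\prod_{s=0}^{m'}(\lambda_s+z)}.
$$

Let $\tau_k$ be the transposition of $k$ and $k+1$ in the symmetric group $S_K$, with permutations composed as functions. Define elements $A_\sigma=\sum_{\nu\in S_K}A_\sigma(\nu)\,\nu$ of the group algebra by $A_{\mathrm{id}}=\mathrm{id}$ and

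$$
A_{\sigma\tau_k}=A_\sigma\,\frac{\gamma+(z_a-z_b)\tau_k}{z_a-z_b-\gamma}\qquad\text{whenever } a=\sigma(k)<b=\sigma(k+1).\tag{2.3}
$$

Appendix A checks that this definition is consistent. The coefficients $A_\sigma(\nu)$ are rational functions of $z_1,\ldots,z_K$. They depend on neither the counts nor the sequence $\lambda_s$.

**Theorem 2.1.** *Let $x,y$ be count vectors with $|x|=j\le n=|y|$. Label the treatments so that $y_1\ge\cdots\ge y_K$, and choose $\nu\in S_K$ with $x_{\nu(1)}\ge\cdots\ge x_{\nu(K)}$. Under (2.1),*

$$
P\bigl(N(n)=y\mid N(j)=x\bigr)=W(y)\,\frac{g(y)}{g(x)}\,Z(x,y),\tag{2.4}
$$

*and*

$$
Z(x,y)=\sum_{\sigma\in S_K}\oint_{C_1}\!\cdots\oint_{C_K}
\frac{A_\sigma(\nu)}{\Gamma-z_1-\cdots-z_K}\prod_{k=1}^K f\bigl(x_{\nu(k)},y_{\sigma(k)};z_{\sigma(k)}\bigr)\,dz_K\cdots dz_1.\tag{2.5}
$$

*Each integral includes the factor $1/(2\pi\sqrt{-1})$. The contour $C_k$ is the positively oriented circle with center $-M$ and radius $R_k=M+(K-k)\gamma-k\varepsilon$, where $M=\max_{s\le y_1}\lambda_s$ and $0<K\varepsilon<\min_{s\le y_1}\lambda_s$.*

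*Proof.* See Appendix A. ∎

The number of terms and the dimension of the integral do not depend on the sample size. The integrand is rational, so (2.5) is a finite sum of residues. For two treatments the sum is short.

**Corollary 2.1.** *Let $K=2$, $y_1\ge y_2$, $x_1\le y_1$ and $x_2\le y_2$. Put $x_+=\max(x_1,x_2)$ and $x_-=\min(x_1,x_2)$. Empty sums are zero.*

*(1) If $\lambda_{x_-},\ldots,\lambda_{y_2}$ are distinct, then*

$$
Z(x,y)=\sum_{s=x_2}^{y_2}\omega_s(x_1,x_2)+\sum_{s=x_+}^{y_2}\frac{\gamma}{2\lambda_s}\,\omega_s(x_-,x_+),
$$

*where*

$$
\frac1{\omega_s(a,b)}=\prod_{t=a}^{y_1}(\lambda_t+\lambda_s+\gamma)\prod_{\substack{t=b\\t\ne s}}^{y_2}(\lambda_t-\lambda_s).
$$

*(2) For Smith's design with $\rho>0$ and $x_-\ge1$, the probability (2.4) is*

$$
(y_1^{-\rho}+y_2^{-\rho})\left\{\frac{(x_1-1)!\,(x_2-1)!}{(y_1-1)!\,(y_2-1)!}\right\}^{\rho}
\sum_{s=x_2}^{y_2}\ \prod_{t=x_1}^{y_1}\frac1{t^{-\rho}+s^{-\rho}}\prod_{\substack{t=x_2\\t\ne s}}^{y_2}\frac1{t^{-\rho}-s^{-\rho}}.
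$$

*(3) For the $\mathrm{BCD}(p)$ with $p<1$, put $h=y_2-x_+$. The probability (2.4) is*

$$
W(y)\,p^{y_2-x_-}q^{y_1-x_+}\left\{\binom{n-j}{y_1-x_1}+\frac{p-q}{2}\sum_{l=0}^{h}\binom{y_1-x_-+l}{l}q^{l-h-1}\right\},
$$

*where $W(y)=2q$ if $y_1=y_2$ and $W(y)=1$ otherwise.*

*Proof.* See Appendix B. ∎

Part (3) covers every case of Theorem 2.2 of Plamadeala and Rosenberger (2012), with $p=1$ following by continuity. Part (2) answers their question for Smith's design. For example, with $\rho=1$, $x=(1,1)$ and $y=(2,2)$, it gives $-2/3+4/3=2/3$, as does direct calculation. The terms alternate in sign, so large samples call for exact or extended precision arithmetic.

### 2.3. Arbitrary allocation functions

Under (1.1), each conditional probability is a polynomial in finitely many values of $\psi$ on $(0,1]$. Backward recursion evaluates it in $n-j$ successive stages. A closed form would replace these stages by a fixed number of nested sums and products of manageable length. We now make this precise.

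An *expression* is a finite directed acyclic graph whose inputs are variables or arbitrary complex constants. Each other node forms a sum or product of any number of operands, or a quotient whose divisor is not identically zero. The *size* is the number of edges, and the *depth* is the length of the longest directed path. A *closed form* is a family of expressions of bounded depth and of size at most polynomial in $n$.

The constants and the graph may depend on the times and counts in any way, so binomial coefficients and divisions into cases are unrestricted. The formulas of Plamadeala and Rosenberger (2012) and of Corollary 2.1 are closed forms. For fixed $K$ and generic parameters, so is the residue expansion of (2.5); see Appendix B.

**Theorem 2.2.** *There is no closed form, in the values of $\psi$, that gives $P(D_n=1\mid D_j=1)$ for all odd $j<n$ and all designs (1.1). This remains true if the formula is required only for smooth $\psi$ with $\psi'<0$, and only where its divisors are nonzero.*

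*Proof.* See Appendix C. ∎

The proof is a reduction to the circuit lower bound of Limaye, Srinivasan and Tavenas (2021), and uses no unproved complexity hypothesis. The obstruction occurs even when the imbalance at both inspections is one.

## 3. Application to sequential monitoring

Suppose the trial is inspected after $r_1<\cdots<r_L=n$ subjects, with observed counts $y^{(1)},\ldots,y^{(L)}$. Put $r_0=0$, $y^{(0)}=0$ and

$$
\mathcal E=\bigcap_{l=1}^L\{N(r_l)=y^{(l)}\}.
$$

For Smith's design, the first two assignments are in uniformly random order, and what follows applies to the later ones with $r_0=2$ and $y^{(0)}=(1,1)$.

Let $c$ be a nonconstant real function on $\{1,\ldots,K\}$. The statistic at inspection $l$ is

$$
V_l=\sum_{j=1}^{r_l}a_{jl}\,c(T_j),
$$

where the scores $a_{jl}$ are fixed under the null hypothesis. The usual linear rank statistic has $K=2$, $c(1)=1$ and $c(2)=0$. Error spending boundaries $d_1,\ldots,d_L$ are determined from

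$$
P(V_1\le d_1,\ldots,V_{l-1}\le d_{l-1},\ V_l>d_l\mid\mathcal E),\qquad l=1,\ldots,L.\tag{3.1}
$$

The next theorem is the sampling rule of Plamadeala and Rosenberger (2012, Theorem 3.1), made explicit for (2.1).

**Theorem 3.1.** *Given $\mathcal E$, the blocks of assignments between consecutive inspections are independent. For $r_{l-1}\le j<r_l$ and $N(j)=x$,*

$$
P(T_{j+1}=i\mid T_1,\ldots,T_j,\mathcal E)=\frac{Z(x+e_i,y^{(l)})}{\sum_{h=1}^KZ(x+e_h,y^{(l)})},\tag{3.2}
$$

*where $Z$ is given by Theorem 2.1.*

*Proof.* By Lemma 2.1, the conditional probability of a path in $\mathcal E$ is proportional to $\prod_vW(v)^{-1}$. The counts at the inspections are fixed, so this weight factors over the blocks. Summing over the completions of the current block gives (3.2). ∎

Every sequence generated by (3.2) belongs to the conditional reference set. By independence of the blocks, the $l$th probability in (3.1) does not depend on counts observed after inspection $l$.

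## 4. Information and normal approximation

Let $s_l^2=\operatorname{Var}(V_l\mid\mathcal E)$. The information fraction used by Plamadeala and Rosenberger (2012) is $s_l^2/s_L^2$. The following probabilities, together with independence of the blocks, determine it. They also determine the conditional mean and covariance matrix of $(V_1,\ldots,V_L)$.

**Theorem 4.1.** *Let $x=y^{(l-1)}$ and $y=y^{(l)}$. For indices $j<k$ in $(r_{l-1},r_l]$,*

$$
P(T_j=i,T_k=h\mid\mathcal E)=\frac{1}{Z(x,y)}\sum_{|u|=j-1}\ \sum_{|v|=k-1}Z(x,u)\,Z(u+e_i,v)\,Z(v+e_h,y).
$$

*For every $j$ in that interval,*

$$
P(T_j=i\mid\mathcal E)=\frac1{Z(x,y)}\sum_{|u|=j-1}Z(x,u)\,Z(u+e_i,y).
$$

*Proof.* Cut each path at the specified steps and apply Lemma 2.1. Every vertex belongs to exactly one piece. ∎

For Efron's design, the order of the information is determined by the changes in score from one subject to the next. Put

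$$
\delta_{jl}=a_{jl}-a_{j+1,l}\quad(1\le j<r_l),\qquad B_l^2=\sum_{j<r_l}\delta_{jl}^2.
$$

**Theorem 4.2.** *Fix $L$, $c$ and a $K$-treatment Efron design; this includes the $\mathrm{BCD}(p)$ with $1/2<p<1$. Let the inspection times, counts and scores depend on $n$, with $P(\mathcal E)>0$. Suppose that the imbalances $\max_{i,h}|y_i^{(l)}-y_h^{(l)}|$ remain bounded, that $B_l>0$, and that*

$$
\max_{j<r_l}\delta_{jl}^2\big/B_l^2\longrightarrow0,\qquad l=1,\ldots,L.\tag{4.1}
$$

*Then $s_l^2/B_l^2$ is eventually bounded away from zero and infinity. If $G$ is a normal vector with the conditional mean and covariance matrix of $(V_1,\ldots,V_L)$, then*

$$
\sup_{d\in\mathbb R^L}\bigl|P(V_l\le d_l\text{ for all }l\mid\mathcal E)-P(G_l\le d_l\text{ for all }l)\bigr|\longrightarrow0.
$$

*Proof.* See Appendix D. ∎

Consequently, boundaries computed from $G$ give the intended probabilities in (3.1) up to $o(1)$. Bounded imbalances are the typical case, since Appendix D shows that the imbalance has a uniformly bounded exponential moment.

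Condition (4.1) holds in probability for the ranks $1,\ldots,r$ in uniformly random order as $r\to\infty$. Indeed, no difference exceeds $r$, and the expected proportion of differences below $r^{3/4}$ in absolute value tends to zero. The condition cannot simply be omitted. If the scores have a single jump, the statistic is an affine function of the imbalance at one time, and its distribution retains atoms of mass bounded away from zero.

## 5. Conclusions

The exact conditional distribution extends from Efron's two-treatment design to all designs (2.1), with any number of treatments. It supplies both the sampling rule and the information fraction for a sequential conditional test. The open problem on generalized biased coin designs has a positive answer for Smith's design and, in the sense of Section 2.3, a negative answer for Wei's full class.

Theorem 2.2 concerns formulas valid across the class, so other particular allocation functions may still have closed forms. Theorem 4.2 is limited to constant $\lambda_s$ and gives no rate of convergence.

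## Appendix A: Proof of Theorem 2.1

Equation (2.4) follows by summing Lemma 2.1 over paths. For (2.5), fix $y$. Splitting a path at its first step gives

$$
\begin{aligned}
W(x)Z(x,y)-\sum_iZ(x+e_i,y)&=\mathbf 1\{x=y\},&&|x|\le|y|,\\
Z(x,y)&=0,&&|x|>|y|.
\end{aligned}\tag{A.1}
$$

These equations determine $Z(\cdot,y)$ by downward induction on $|x|$. We show that the right side of (2.5) satisfies them. The contours have three properties:

- (a) Each $C_k$ encloses $-\lambda_0,\ldots,-\lambda_{y_1}$.
- (b) $R_a-R_b>\gamma$ for $a<b$.
- (c) $\operatorname{Re}(\Gamma-\sum_k z_k)>0$ whenever each $z_k$ is on or inside $C_k$.

*Step 1: The coefficients are well defined.* Repeated use of (2.3) follows a reduced word for $\sigma$. Any two reduced words are connected by interchanges of commuting transpositions and by the moves $\tau\tau'\tau=\tau'\tau\tau'$, where $\tau=\tau_k$ and $\tau'=\tau_{k+1}$. Interchanges do not affect the product. For the other move, let the three positions hold $a<b<b'$, and put $u=z_a-z_b$ and $v=z_b-z_{b'}$. The denominators agree, so we need

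$$
(\gamma+u\tau)(\gamma+(u+v)\tau')(\gamma+v\tau)=(\gamma+v\tau')(\gamma+(u+v)\tau)(\gamma+u\tau').
$$

Both sides expand to

$$
\gamma^3+\gamma uv+\gamma^2(u+v)(\tau+\tau')+\gamma(u+v)(u\tau\tau'+v\tau'\tau)+uv(u+v)\tau\tau'\tau.
$$

The construction also shows that the only denominator factors of $A_\sigma$ are $z_a-z_b-\gamma$, where $a<b$ and $b$ precedes $a$ in the list $\sigma(1),\ldots,\sigma(K)$.

*Step 2: Relations at a tie.* For any count vector $\xi$, put

$$
F_\sigma(\xi)=\prod_kf(\xi_k,y_{\sigma(k)};z_{\sigma(k)}),\qquad U_\nu(\xi)=\sum_\sigma A_\sigma(\nu)F_\sigma(\xi).
$$

Since $F_\sigma(\xi+e_k)=(\lambda_{\xi_k}+z_{\sigma(k)})F_\sigma(\xi)$, we have

$$
\sum_kU_\nu(\xi+e_k)=\Bigl(\sum_k\lambda_{\xi_k}+\sum_kz_k\Bigr)U_\nu(\xi).\tag{A.2}
$$

We claim that, if $\xi_k=\xi_{k+1}$, then

$$
U_{\nu\tau_k}(\xi)=U_\nu(\xi),\qquad
U_{\nu\tau_k}(\xi+e_k)=U_\nu(\xi+e_{k+1})-\gamma U_\nu(\xi).\tag{A.3}
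$$

Pair $\sigma$ with $\sigma\tau_k$, where $a=\sigma(k)<b=\sigma(k+1)$. Because of the tie, $F_\sigma(\xi)=F_{\sigma\tau_k}(\xi)$; call this value $F$. Put $\alpha=A_\sigma(\nu)$, $\beta=A_\sigma(\nu\tau_k)$ and $\eta=\gamma/(z_a-z_b-\gamma)$. By (2.3),

$$
A_{\sigma\tau_k}(\nu)=\eta\alpha+(1+\eta)\beta,\qquad
A_{\sigma\tau_k}(\nu\tau_k)=\eta\beta+(1+\eta)\alpha.
$$

The pair therefore contributes $(1+\eta)(\alpha+\beta)F$ to each of $U_\nu(\xi)$ and $U_{\nu\tau_k}(\xi)$. It contributes $\eta(z_b-z_a)(\alpha+\beta)F$ to $U_{\nu\tau_k}(\xi+e_k)-U_\nu(\xi+e_{k+1})$. Since $\eta(z_a-z_b)=\gamma(1+\eta)$, this proves (A.3).

*Step 3: The backward equation.* Given $x$, choose $\nu$ so that $\xi_k=x_{\nu(k)}$ is nonincreasing, and put $\Psi(x)=U_\nu(\xi)$. By the first relation in (A.3), this does not depend on how ties are ordered.

Let $k_0$ be the first position with $\xi_{k_0}=\xi_k$. The ordered version of $x+e_{\nu(k)}$ is $\xi+e_{k_0}$, with ordering permutation $\nu\tau_{k-1}\cdots\tau_{k_0}$. Applying (A.3) $k-k_0$ times gives

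$$
\Psi(x+e_{\nu(k)})=U_\nu(\xi+e_k)-(k-k_0)\gamma\Psi(x).
$$

The sum of $k-k_0$ over all positions $k$ is $\operatorname{tie}(x)$. Hence (2.2) and (A.2) give

$$
W(x)\Psi(x)-\sum_i\Psi(x+e_i)=\Bigl(\Gamma-\sum_kz_k\Bigr)\Psi(x).\tag{A.4}
$$

The right side of (2.5) is the integral of $\Psi(x)/(\Gamma-\sum_k z_k)$. In view of (A.4), two facts remain to be shown. This integral must vanish for $|x|>|y|$, and the integral of $\Psi(x)$ must equal $\mathbf 1\{x=y\}$ for $|x|\le|y|$.

*Step 4: The case $|x|>|y|$.* There is a $k$ with $\xi_k>y_k$. Fix $\sigma$, and let $b=\sigma(m)$ be the largest of $\sigma(1),\ldots,\sigma(k)$. Then $m\le k\le b$, so $\xi_m\ge\xi_k>y_k\ge y_b$. Thus $f(\xi_m,y_b;z_b)$ is a polynomial.

No index larger than $b$ precedes $b$. By Step 1, the only possible poles of $A_\sigma(\nu)$ in $z_b$ are at $z_a-\gamma$ with $a<b$. These are outside $C_b$ by (b). The remaining denominator has no zero inside $C_b$, by (c). The integral in $z_b$ is therefore zero for every $\sigma$.

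*Step 5: The case $|x|\le|y|$.* In the integral of $\Psi(x)$, multiply all radii by $t\ge1$. By (a) and (b), no singularity is crossed. Write $z_k=-M+t\zeta_k$ with $|\zeta_k|=R_k$. As $t\to\infty$, uniformly on these circles,

$$
A_\sigma(\nu)=\mathbf 1\{\sigma=\nu\}+O(1/t),\qquad
f(m,m';z_k)=(t\zeta_k)^{m-m'-1}\{1+O(1/t)\}.
$$

The integral consequently equals

$$
t^{|x|-|y|}\Bigl\{\prod_i\oint\zeta_i^{x_i-y_i-1}\,d\zeta_i+O(1/t)\Bigr\}
=t^{|x|-|y|}\bigl\{\mathbf 1\{x=y\}+O(1/t)\bigr\}.
$$

It does not depend on $t$, so it equals $\mathbf 1\{x=y\}$. This verifies (A.1). ∎

## Appendix B: Proof of Corollary 2.1

For $K=2$, either ordering of $x$ gives

$$
\Psi(x)=f(x_1,y_1;z_1)f(x_2,y_2;z_2)+\frac{\gamma}{z_1-z_2-\gamma}\,f(x_-,y_1;z_1)f(x_+,y_2;z_2).
$$

The integrand $\Psi(x)/(\gamma-z_1-z_2)$ is $O(|z_1|^{-2})$ at infinity, and its only pole outside $C_1$ is $z_1=\gamma-z_2$. Therefore

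$$
Z(x,y)=\oint_{C_2}\Bigl\{f(x_1,y_1;\gamma-z)f(x_2,y_2;z)-\frac{\gamma}{2z}f(x_-,y_1;\gamma-z)f(x_+,y_2;z)\Bigr\}\,dz.\tag{B.1}
$$

The circle $C_2$ lies in the open left half-plane, so the only enclosed poles are at points $-\lambda_s$. If these are distinct, their residues give (1). Taking $\gamma=0$ and $\lambda_s=s^{-\rho}$ in (1) and (2.4) gives (2).

For (3), put $z=w-q$. Then $f(m,m';z)=w^{m-m'-1}$ and $f(m,m';\gamma-z)=(1-w)^{m-m'-1}$. The first term of (B.1) is the coefficient of $w^{y_2-x_2}$ in $(1-w)^{-(y_1-x_1+1)}$, which is $\binom{n-j}{y_1-x_1}$. The second is the coefficient of $w^h$ in

$$
\frac{p-q}{2(q-w)}\,(1-w)^{-(y_1-x_-+1)},
$$

which is the stated sum. Finally, $g(y)/g(x)=q^{y_1-x_+}p^{y_2-x_-}$. ∎

We also justify the statement in Section 2.3 about fixed $K$. Suppose the numbers $-\lambda_s+k\gamma$, $0\le k<K$, are distinct, and integrate (2.5) in the order $z_K,\ldots,z_1$. At each stage, every term is a product of $O(n)$ affine forms and their reciprocals. The factor $f$ in the current variable has simple poles. All other enclosed poles come from factors $(z_a-z_b-\gamma)^{-1}$, of which there are initially at most $\binom K2$.

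By Leibniz's rule, a residue of order $\mu$ replaces a term by $O(n^{\mu-1})$ terms of the same kind, and adds at most $\mu-1$ such factors. By induction, all pole orders are bounded in terms of $K$. The final result is a sum of polynomially many products of $O(n)$ linear forms in $\lambda_s,\gamma$ and their reciprocals, which is a closed form.

## Appendix C: Proof of Theorem 2.2

Let $\mathrm{IMM}_w$ be the $(1,1)$ entry of a product of $w$ matrices of order $w$ whose entries are distinct variables. We use the following theorem of Limaye, Srinivasan and Tavenas (2021).

> *Over a field of characteristic zero, $\mathrm{IMM}_w$ has no division-free expressions of bounded depth and size polynomial in $w$.*

They prove this for a slowly growing number of factors. The stated version follows by setting the remaining factors equal to the identity.

We also need the standard bounded-depth version of Strassen's (1973) elimination of divisions, whose proof we include.

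**Lemma C.1.** *Suppose a polynomial $H$ of degree at most $d$ has an expression of fixed depth $\kappa$ and size $s$. Then it has a division-free expression of depth $O(\kappa)$ and size polynomial in $s$ and $d$.*

*Proof.* Carry a numerator and a denominator through every node, putting sums over a common denominator. This gives $H=A/B$, where $A$ and $B\not\equiv0$ have division-free expressions of depth $O(\kappa)$ and polynomial size. Their degrees are polynomial in $s$, because the depth is bounded.

Choose $u_0$ with $B(u_0)\ne0$, and rescale so that $B(u_0)=1$. With $u_t=u_0+t(u-u_0)$,

$$
A(u_t)\sum_{k=0}^d\{1-B(u_t)\}^k=H(u_t)\bigl[1-\{1-B(u_t)\}^{d+1}\bigr]=H(u_t)+O(t^{d+1}).
$$

Thus $H(u)$ is the sum of the coefficients of $t^0,\ldots,t^d$ on the left. By interpolation, it is a fixed linear combination of the values of the left side at polynomially many $t$. ∎

Suppose now that a closed form as in Theorem 2.2 exists. Call a family of polynomials indexed by $m$ *simple* if it has division-free expressions of bounded depth and size polynomial in $m$.

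*Step 1: Independent variables.* Take $j=2m(m+1)+1$ and $n=j+2m$. At any finite set of points in $(0,1]$, the values of smooth admissible $\psi$ with $\psi'<0$ fill a set with nonempty interior. To see this, add small odd bump functions to $1/2-t/4$. The assumed formula is therefore an identity of rational functions, and we may treat the values of $\psi$ as indeterminates. By Lemma C.1, the polynomial $P(D_n=1\mid D_j=1)$, which has degree at most $2m$, is simple.

The ratios $d/i$ with $j\le i\le n$ and $1\le d\le m+1$ are all distinct. Indeed, $d/i=d'/i'$ implies

$$
i\,|d'-d|=d\,|i'-i|\le2m(m+1)<i,
$$

so $d=d'$ and $i=i'$. Hence the probabilities $u(i,d)=1-\psi(d/i)$ of a downward step at these points are independent variables.

*Step 2: Arbitrary edge weights.* Set $u(i,1)=0$ for $j\le i<n$. The surviving paths go from $(j,1)$ to $(n,1)$ at heights between $1$ and $m+1$, and each has exactly $m$ downward steps. Call this set of paths $\mathcal D$. The polynomial becomes

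$$
\sum_{\mathcal D}\ \prod_{\text{down}}u(i,d)\prod_{\text{up}}\{1-u(i,d)\},
$$

where each step is indexed by its starting point. Its homogeneous part of degree $m$ is

$$
H(u)=\sum_{\mathcal D}\prod_{\text{down}}u(i,d).
$$

This part can be recovered by interpolation from $2m+1$ scalar multiples of $u$, so it is simple.

Introduce new variables $\alpha(i,d)$ for upward steps and $\beta(i,d)$ for downward steps. Put $Q(i,d)=\prod_{k=1}^{d-1}\alpha(i-k,d-k)$. Then $Q(i,1)=1$ and $Q(i+1,d+1)=Q(i,d)\alpha(i,d)$. For $d\ge2$, substitute

$$
u(i,d)=\beta(i,d)\,\frac{Q(i,d)}{Q(i+1,d-1)}.
$$

The successive ratios of $Q$ along a path in $\mathcal D$ have product one. Hence $H$ becomes

$$
\sum_{\mathcal D}\ \prod_{\text{up}}\alpha(i,d)\prod_{\text{down}}\beta(i,d).\tag{C.1}
$$

By Lemma C.1 again, (C.1) is simple. It remains simple after substitution of variables or constants, including zero.

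*Step 3: Matrix products.* Let index $k$ represent height $2k-1$ after an even number of steps, and height $2k$ after an odd number. An odd-numbered step sends $k$ to $k$ or $k-1$. An even-numbered step sends $k$ to $k$ or $k+1$. By giving unused edges weight zero, we obtain from (C.1) the $(1,1)$ entry of any product of $2m$ alternately lower and upper bidiagonal matrices. After inserting identity matrices, this includes any product of at most $m$ bidiagonal matrices.

For a matrix $X$ of order $w$,

$$
\begin{pmatrix}X&0\\0&0\end{pmatrix}=
\begin{pmatrix}I&0\\0&0\end{pmatrix}
\begin{pmatrix}I&X\\0&I\end{pmatrix}
\begin{pmatrix}0&I\\I&0\end{pmatrix}
\begin{pmatrix}I&0\\0&0\end{pmatrix}.
$$

The second factor is the product of the $w^2$ matrices $I+X_{ab}E_{a,w+b}$, where $E_{ab}$ denotes a matrix unit. Each of these is conjugate by a permutation matrix to the bidiagonal matrix $I+X_{ab}E_{12}$. Every permutation matrix of order $2w$ is a product of $O(w^2)$ adjacent transpositions, and

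$$
\begin{pmatrix}0&1\\1&0\end{pmatrix}=
\begin{pmatrix}1&1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-1&1\end{pmatrix}
\begin{pmatrix}1&1\\0&1\end{pmatrix}
\begin{pmatrix}-1&0\\0&1\end{pmatrix}.
$$

Thus $\mathrm{IMM}_w$ is the $(1,1)$ entry of a product of $O(w^5)$ bidiagonal matrices whose entries are variables or constants. It is therefore a specialization of (C.1) with $m=O(w^5)$. This contradicts the lower bound. ∎

## Appendix D: Proof of Theorem 4.2

We reduce the statistics to weighted sums of a mixing sequence and apply the classical method of cumulants. For such sums without conditioning, compare Peligrad and Utev (1997). The constants below do not depend on $n$.

Subtracting a constant from $c$ only shifts each $V_l$, so assume $\sum_ic(i)=0$. Put

$$
Y_j=N(j)-(j/K)(1,\ldots,1),\qquad S_j=\sum_{k\le j}c(T_k)=\sum_ic(i)Y_{j,i}.
$$

Then $Y_j$ is a time-homogeneous Markov chain. Summation by parts gives

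$$
V_l=\sum_{j<r_l}\delta_{jl}S_j+a_{r_l,l}S_{r_l},\tag{D.1}
$$

and the last term is constant on $\mathcal E$.

*Step 1: Unconditional mixing.* At $Y_j=u$, let $p_i$ be the assignment probabilities. If $u_i>u_h$, then $p_i-p_h\le-\gamma/(K\lambda+\Gamma)$. Since $\sum_iu_i=0$, there is a constant $b>0$ such that

$$
\sum_ip_iu_i=\frac1K\sum_{i<h}(p_i-p_h)(u_i-u_h)\le-b\|u\|.
$$

Hence $E(\|Y_{j+1}\|^2\mid Y_j=u)\le\|u\|^2-2b\|u\|+1$. By Jensen's inequality, $\|Y_j\|$ has drift at most $-b/2$ outside a finite set. Its increments are bounded by one. For small $\epsilon>0$, the function $\Lambda(u)=e^{\epsilon\|u\|}$ therefore satisfies

$$
E\{\Lambda(Y_{j+1})\mid Y_j=u\}\le\beta\Lambda(u)+C
$$

for some $\beta<1$. In particular, $\sup_jE\Lambda(Y_j)<\infty$.

An irreducible aperiodic countable chain that satisfies such an inequality, with $\Lambda\ge1$ having finite sublevel sets, converges geometrically to its stationary law. From state $u$, the total variation distance after $k$ steps is at most $C\Lambda(u)\theta^k$ for some $\theta<1$ [Meyn and Tweedie (1993), Theorem 15.0.1].

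Apply this to the $K$-step chain on each of the $K$ periodic classes of $Y$. It is irreducible because all assignments have positive probability. It is aperiodic because assigning each treatment once restores the state. After changing $C$ and $\theta$, we obtain

$$
|P(A\cap A')-P(A)P(A')|\le C\theta^k\tag{D.2}
$$

for all $j$, all $A\in\sigma(Y_i:i\le j)$ and all $A'\in\sigma(Y_i:i\ge j+k)$.

The same convergence shows that, for each fixed pair of states, the nonzero $k$-step transition probabilities are bounded away from zero. The states at the inspections lie in a fixed finite set. Thus $P(\mathcal E)\ge\eta$ for some constant $\eta>0$.

*Step 2: Conditional mixing.* If an inspection falls in $[j,j+k]$, then $A$ and $A'$ are independent given $\mathcal E$. Otherwise write $\mathcal E=\mathcal E_1\cap\mathcal E_2$, separating earlier from later inspections. By (D.2), both

$$
P(A\cap A'\cap\mathcal E)P(\mathcal E)\quad\text{and}\quad P(A\cap\mathcal E)P(A'\cap\mathcal E)
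$$

are within $2C\theta^k$ of $P(A\cap\mathcal E_1)P(A'\cap\mathcal E_2)P(\mathcal E_1)P(\mathcal E_2)$. So (D.2) holds conditionally, with $4C/\eta^2$ in place of $C$. Since $P(\mathcal E)\ge\eta$, every conditional moment of $S_j$ is also bounded uniformly in $j$ and $n$.

*Step 3: Cumulants.* Let $m\ge2$, and let $j_1\le\cdots\le j_m$ have largest consecutive gap $k$. The conditional joint cumulant of $S_{j_1},\ldots,S_{j_m}$ is a polynomial in their mixed moments. It vanishes if each moment is replaced by its factorization across that gap.

Davydov's (1968) inequality bounds $|\operatorname{Cov}(X,X')|$ by a constant times $\alpha^{1/2}\|X\|_4\|X'\|_4$, where $\alpha$ is the strong mixing coefficient. By Step 2, each replacement changes a moment by at most $C_m\theta^{k/2}$. The cumulant therefore has a bound of the same form.

The number of $m$-tuples that contain a given index and have largest gap $k$ is at most polynomial in $k$. Using $|h_{j_1}\cdots h_{j_m}|\le m^{-1}\sum_i|h_{j_i}|^m$, we conclude that, for any real coefficients $h_j$,

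$$
\Bigl|\operatorname{cum}_m\Bigl(\sum_jh_jS_j\Bigm|\mathcal E\Bigr)\Bigr|\le C_m'\sum_j|h_j|^m.\tag{D.3}
$$

Taking $m=2$ and using (D.1) gives $s_l^2\le C_2'B_l^2$.

*Step 4: The lower bound on the variance.* Given $\mathcal E$ and all states at even times, the states at odd times are independent. The same holds with the parities exchanged.

Let $j<n$ not be an inspection time. The event $H_j=\{c(T_j)\ne c(T_{j+1})\}$ is determined by $Y_{j-1}$ and $Y_{j+1}$. On $H_j$, the two possible orders of these assignments give different values of $S_j$. By Lemma 2.1, their odds are a ratio of two values of $W$, each in $[K\lambda,K\lambda+\Gamma]$. Hence the variance of $S_j$ given its neighboring states is at least $b_1\mathbf 1_{H_j}$, for a constant $b_1>0$. Applying the law of total variance for each parity and adding gives

$$
2s_l^2\ge b_1\sum_{\substack{j<r_l\\ j\notin\{r_1,\ldots,r_L\}}}\delta_{jl}^2\,P(H_j\mid\mathcal E).\tag{D.4}
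$$

Every assignment probability is at least $b_2=\lambda/(K\lambda+\Gamma)$, so $P(H_j)\ge b_2$. If $j$ is more than $k+1$ away from every inspection, two applications of (D.2) give

$$
P(H_j\mid\mathcal E)\ge P(H_j\cap\mathcal E)\ge b_2\eta^2-2C\theta^k.
$$

Fix $k$ so that this is at least $b_2\eta^2/2$. Only boundedly many indices are excluded, and by (4.1) they contribute $o(B_l^2)$ to $B_l^2$. Thus (D.4) gives $\liminf s_l^2/B_l^2>0$.

*Step 5: Convergence.* Up to centering, any fixed linear combination of the standardized statistics has the form $\sum_jh_jS_j$. By Step 4 and (4.1), $\sum_jh_j^2$ is bounded and $\max_j|h_j|\to0$. By (D.3), all its cumulants of order at least three tend to zero.

Every subsequence has a further subsequence along which the conditional correlation matrix converges. Along it, the method of moments and the Cramér–Wold theorem show that the standardized vector $(V_1,\ldots,V_L)$ has a normal limit. The standardized $G$ has the same limit. The limit has standard normal marginals, so its distribution function is continuous even if its covariance matrix is singular. Convergence of both distribution functions is therefore uniform, which proves the theorem. ∎
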